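# A Smooth Variational Principle with Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Banach space with separable dual or, more generally, with countable Szlenk index, and let $G$ be any group of surjective isometries of $X$. We prove a variational principle of Borwein-Preiss type for $G$-invariant functions, in which the perturbation is both $C^1$ and $G$-invariant, and minimizing sequences converge modulo $G$. No compactness is required of $G$. On the same spaces we construct a regularization operator, from 1-Lipschitz functions to $C^1$ functions, that commutes with all surjective isometries. Among separable spaces, each result characterizes those with separable dual. The principle fails for twice differentiable perturbations, even in Hilbert space.

## 1 Introduction

A lower semicontinuous function on a Banach space $X$ need not attain its infimum, but on a smooth space a small smooth perturbation repairs this. The principle is due to Borwein and Preiss [2]. Deville, Godefroy and Zizler [6] based it on bump functions, and Loewen and Wang [14] gave a direct construction that produces a strong minimizer and locates it. In the $C^1$ setting, these arguments give the following.

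**Theorem 1.1** *Suppose $X$ has a Lipschitz $C^1$ bump. There is a constant $\kappa$ with this property. If $f\colon X\to(-\infty,+\infty]$ is lower semicontinuous, $\varepsilon,\lambda>0$, and $f(x_0)<\varepsilon+\inf_X f$, then there are a point $v$ and a $C^1$ function $g$ such that*
$$\|v-x_0\|<\lambda,\qquad \|g\|_\infty\le\kappa\varepsilon,\qquad \|\nabla g\|_\infty\le\kappa\varepsilon/\lambda,$$
*and every minimizing sequence for $f+g$ converges to $v$.*

Minimizing sequences often fail to converge because $f$ is invariant under a noncompact group $G$. Theorem 1.1 removes this difficulty by destroying the symmetry. One would prefer a perturbation that is itself invariant, and minimizing sequences that converge up to the action of $G$.

For compact groups one can average with respect to Haar measure; see Falcó and Isert [7] for invariant principles of Ekeland type in that setting. In Hilbert space one can smooth the distance to an orbit by the formula of Lasry and Lions [13], which commutes with every surjective isometry. Cepedello Boiso [3] developed related formulas in superreflexive spaces. On a general space with separable dual, Lipschitz functions can be approximated by Lipschitz $C^1$ functions (see Fry [8] and Hájek and Johanis [9]). But these constructions enumerate a cover of the space, and so retain no symmetry. Nor can a smooth bump simply be spread over an orbit: the sum of its images may diverge, and their supremum has corners.

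In this paper we prove the invariant principle for every group of surjective isometries, on every space with countable Szlenk index (Theorem 2.2). The constant is $\kappa=1$. The main step is a smoothing theorem that preserves symmetries and keeps gradients close to the convex hull of nearby subgradients (Theorem 2.3). On the same spaces it yields an operator of Lasry-Lions type (Theorem 5.1). We know of no earlier results of this kind for arbitrary groups beyond the superreflexive case, even for separable reflexive spaces or for $c_0$. Section 6 shows that the hypothesis on $X$ is necessary when $X$ is separable, and that the second-order and Gâteaux analogues are false. We do not settle the case of Asplund spaces with uncountable Szlenk index.

Two of our tools are borrowed. The convex function in (3.1) comes from Lancien's renorming theorem [11], and Lemma 3.2 is a smooth form of the insertion device of Katětov [10] and Tong [16]. The new step is an induction on a *pair* of ordinals, applied to the average of an upper and a lower envelope of the function to be smoothed.

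**Notation** All Banach spaces are real. We write $\mathbb B^*$ for the closed unit ball of $X^*$, $\sigma_C$ for the support function of $C\subset X^*$, and $B(z,r)$ for an open ball. The indicator $I_C$ equals $0$ on $C$ and $+\infty$ elsewhere, and lsc means lower semicontinuous.

**Dentability** Given $\theta>0$, put $K_0=\mathbb B^*$. Obtain $K_{\alpha+1}$ by deleting from $K_\alpha$ all its weak\* open slices of diameter less than $\theta$, and take intersections at limit ordinals. We say that $X$ has *countable index* if for every $\theta>0$ some $K_\alpha$ with $\alpha$ countable is empty. Lancien [12] showed that this is equivalent to countability of the Szlenk index.

The condition holds when $X^*$ is separable. Indeed, the sets $K_\alpha$ then decrease strictly until they are empty [15, Theorem 2.32], and they are closed in the metrizable compact space $\mathbb B^*$. It also holds for all superreflexive spaces and all spaces $c_0(\Gamma)$.

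**Symmetries** An *$X$-space* is a metric space $(Z,d)$, in which distances may be infinite, on which the additive group $X$ acts by isometries $z\mapsto z+h$ satisfying $d(z+h,z)\le\|h\|$. A *symmetry* of $Z$ is a surjective isometry $\gamma$ such that
$$\gamma(z+h)=\gamma z+T_\gamma h\qquad(z\in Z,\ h\in X)$$
for some surjective linear isometry $T_\gamma$ of $X$. The basic example is $Z=X$, where every surjective isometry is a symmetry by the Mazur-Ulam theorem.

Given a group $G$ of symmetries and a homomorphism $\chi\colon G\to\mathbb R$, we call $u\colon Z\to\mathbb R$ *symmetric* if $u\circ\gamma=u+\chi(\gamma)$ for all $\gamma\in G$. We call it *invariant* if $u\circ\gamma=u$ for all $\gamma\in G$.

**Subgradients** For a Lipschitz function $u$ on an $X$-space, we use Clarke's subdifferential [4] in the directions of $X$:
$$\partial u(z):=\Big\{k\in X^*:\langle k,h\rangle\le\limsup_{z'\to z,\ t\downarrow0}\frac{u(z'+th)-u(z')}{t}\quad\forall h\in X\Big\}.$$
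The upper limit is sublinear in $h$, so it is the support function of this nonempty weak\* compact convex set. Put
$$S(u,z,r):=\overline{\operatorname{co}}^{\,w^*}\bigcup_{z'\in B(z,r)}\partial u(z'),\qquad \omega(u,z):=\inf_{r>0}\operatorname{diam}S(u,z,r).$$
We use four elementary facts.

**(S1)** If $\|h\|<r$, then $u(z+h)-u(z)\le\sigma_{S(u,z,r)}(h)$. To see this, integrate the derivative of $t\mapsto u(z+th)$.

**(S2)** We have $\partial(\sum a_iu_i)(z)\subset\sum a_i\partial u_i(z)$ and $\omega(\sum a_iu_i,z)\le\sum|a_i|\,\omega(u_i,z)$ for finite sums.

**(S3)** Suppose $u=\Psi(u_1,\dots,u_m)$ near $z$, with $\Psi$ of class $C^1$. Then $\partial u(z)$ and $\omega(u,z)$ obey the bounds in (S2), where the $a_i$ are the partial derivatives of $\Psi$ at $(u_i(z))_i$. Indeed, the Lipschitz constant of $u-\sum a_iu_i$ on $B(z,r)$ tends to $0$ with $r$.

**(S4)** If $\omega(u,z)=0$ for all $z$, then $\partial u(z)$ consists of one point $\nabla u(z)$, which depends norm-continuously on $z$. By (S1), it is the Fréchet derivative of $h\mapsto u(z+h)$ at $0$. We then say that $u$ is *$C^1$ along $X$*.

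## 2 A Symmetric Variant of the Borwein-Preiss Principle

For a group $G$ of surjective isometries of $X$, define the pseudometric
$$d_G(x,y):=\inf_{\gamma\in G}\|x-\gamma y\|.$$

**Definition 2.1** A point $v$ is a *strong minimizer modulo $G$* for an invariant function $f$ if $f(v)=\inf_Xf$ is finite and every minimizing sequence $(x_n)$ obeys $d_G(x_n,v)\to0$.

Thus $\gamma_nx_n\to v$ for suitable $\gamma_n\in G$.

**Theorem 2.2** *Let $X$ have countable index, and let $G$ be a group of surjective isometries of $X$. Let $f\colon X\to(-\infty,+\infty]$ be lsc and invariant, let $\varepsilon,\lambda>0$, and suppose*
$$f(x_0)<\varepsilon+\inf_Xf.$$
*Then there exist $v\in X$ and an invariant $C^1$ function $g$ such that*

(i) $0\le g\le\varepsilon$ *and* $\|\nabla g\|_\infty\le\varepsilon/\lambda$,

(ii) $\|v-x_0\|<\lambda$ *and* $f(v)+g(v)\le f(x_0)$,

(iii) *$v$ is a strong minimizer modulo $G$ for $f+g$.*

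We derive this from the next result, which is proved in Sections 3 and 4.

**Theorem 2.3** *Let $X$ have countable index. Let $Z$ be an $X$-space, $G$ a group of symmetries of $Z$, and $f\colon Z\to\mathbb R$ a symmetric $L$-Lipschitz function. For every $\varepsilon>0$ there is a symmetric $(L+\varepsilon)$-Lipschitz function $g$, which is $C^1$ along $X$, such that*
$$|g(z)-f(z)|\le\varepsilon\quad\text{and}\quad\nabla g(z)\in S(f,z,\varepsilon)+\varepsilon\mathbb B^*\qquad\forall z\in Z.\tag{2.1}$$

The inclusion in (2.1) is the one that mollification provides in finite dimensions; compare [5].

**Proof of Theorem 2.2** Once invariant penalties are available, the iteration of [2] and [14] can be adapted.

**Claim 1** Given $y\in X$, $s>0$ and $M>1/s$, there is an invariant $C^1$ function $b\colon X\to[0,1]$ with $b(y)=0$, $\|\nabla b\|_\infty\le M$, and $b(x)=1$ whenever $d_G(x,y)\ge s$.

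Choose $\delta\in(0,s/3)$ with $(1+\delta)/(s-3\delta)\le M$. Theorem 2.3 gives an invariant $(1+\delta)$-Lipschitz $C^1$ function within $\delta$ of $d_G(\cdot,y)$. Compose it with a nondecreasing $C^1$ function that equals $0$ on $(-\infty,\delta]$, equals $1$ on $[s-\delta,\infty)$, and has slope at most $1/(s-3\delta)$. This proves the claim.

Choose $\varepsilon_0\in(0,\varepsilon)$ with $f(x_0)<\varepsilon_0+\inf f$, and $M_0>1/\lambda$ with $\varepsilon_0M_0<\varepsilon/\lambda$. Put $\lambda_n=2^{-n}\lambda$ for $n\ge0$. For $n\ge1$, put $M_n=2/\lambda_n$ and take $\varepsilon_n>0$ so small that
$$\sum_{n\ge0}\varepsilon_n\le\varepsilon,\qquad\sum_{n\ge0}\varepsilon_nM_n\le\varepsilon/\lambda.$$

Start with $f_0=f$ and $v_0=x_0$. Suppose $m_n:=f_n(v_n)<\varepsilon_n+\inf f_n$. Take $b_n$ from Claim 1 for $(v_n,\lambda_n,M_n)$, and set $f_{n+1}=f_n+\varepsilon_nb_n$. Then
$$f_{n+1}(x)<\varepsilon_n+\inf f_n\ \Longrightarrow\ d_G(x,v_n)<\lambda_n.\tag{2.2}$$
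Since $f_{n+1}(v_n)=m_n$, we can choose $v_{n+1}$ with
$$f_{n+1}(v_{n+1})\le m_n,\qquad f_{n+1}(v_{n+1})<\varepsilon_{n+1}+\inf f_{n+1}.$$
By (2.2), we may move $v_{n+1}$ within its orbit so that $\|v_{n+1}-v_n\|<\lambda_n$. Thus $(v_n)$ converges to some $v$. The function $g=\sum\varepsilon_nb_n$ is invariant and $C^1$, and satisfies (i).

**Claim 2** The point $v$ is a strong minimizer modulo $G$ for $f+g$.

For $j\ge n$ we have $f_n(v_j)\le m_j$. Lower semicontinuity gives $f_n(v)\le\lim_jm_j$, so $(f+g)(v)\le m_n$ for every $n$. Therefore $v$ belongs to each of the sets
$$D_n:=\{x:(f+g)(x)<\varepsilon_n+\inf f_n\},$$
whose $d_G$-diameters tend to $0$ by (2.2). If $(f+g)(x)\le(f+g)(v)$, then $d_G(x,v)=0$. Hence $v$ lies in the closure of the orbit of $x$, and $(f+g)(v)\le(f+g)(x)$. So $v$ is a minimizer. Every minimizing sequence eventually lies in $D_n$, and the claim follows.

Finally, $(f+g)(v)\le m_0=f(x_0)$, and (2.2) with $n=0$ gives $d_G(v,x_0)<\lambda$. Replacing $v$ by a suitable point of its orbit gives (ii). ■

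**The Generic Form** Let $Y_G$ be the Banach space of bounded invariant $C^1$ functions on $X$ with bounded derivative, normed by $\|g\|_\infty+\|\nabla g\|_\infty$. The category argument of [6] now applies.

**Corollary 2.4** *Let $X$ and $G$ be as in Theorem 2.2. Let $f$ be invariant, lsc, bounded below and somewhere finite. Then the set of $g\in Y_G$ for which $f+g$ has a strong minimizer modulo $G$ is residual.*

**Proof** Let $U_n$ consist of those $g$ for which $\{f+g\le a+\inf(f+g)\}$ has $d_G$-diameter less than $1/n$ for some $a>0$. This set is open, since $a/3$ serves for all functions within $a/3$ of $g$. It is dense by Theorem 2.2.

If $g\in\bigcap_nU_n$, every minimizing sequence is $d_G$-Cauchy. After passing to a subsequence and moving its terms within their orbits, we obtain a norm convergent minimizing sequence. Its limit is the required point. ■

## 3 Dentability and Insertion

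Assume that $X$ has countable index, and fix $\theta,\tau\in(0,1]$. The sets $K_\alpha$ associated with $\theta$ are weak\* compact, convex and symmetric about $0$. They are preserved by the adjoint of every surjective linear isometry of $X$. By compactness there is a countable ordinal $\nu$ with $K_\nu\ne\varnothing=K_{\nu+1}$. Choose $c_\alpha>0$ with $\sum_{\alpha\le\nu}c_\alpha=\tau$ and, following [11], put
$$\Phi(k):=\sum_{\alpha\le\nu}c_\alpha\operatorname{dist}(k,K_\alpha)^2,\qquad k\in\mathbb B^*.\tag{3.1}$$
Then $\Phi$ is convex and weak\* lsc, and $0\le\Phi\le\tau$.

Let $\psi\colon\mathbb B^*\to(-\infty,+\infty]$ be convex, weak\* lsc and somewhere finite. For $\eta\in(0,1]$ put
$$A_\eta(\psi):=\{k\in\mathbb B^*:(\psi+\Phi)(k)\le\eta+\min(\psi+\Phi)\}.$$
This set is nonempty, convex and weak\* compact. For $\alpha\le\nu+1$, say that $\psi$ has *type $(\alpha,\eta)$* if
$$\operatorname{diam}A_\eta(\psi)\le3\theta\qquad\text{or}\qquad A_\eta(\psi)\cap(K_\alpha+\eta\mathbb B^*)=\varnothing.\tag{3.2}$$
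This property persists when $\alpha$ increases or $\eta$ decreases. Every $\psi$ has type $(\nu+1,1)$. For $\alpha=0$, only the first alternative is possible.

**Lemma 3.1**

(i) *If $\psi$ has type $(\alpha,\eta)$ and $\|h\|\le\eta/4$, then $\psi-\langle\cdot,h\rangle$ has type $(\alpha,\eta/2)$.*

(ii) *If $\psi$ has type $(\alpha,\eta)$ and $\alpha$ is a limit ordinal, then $\psi$ has type $(\beta,\eta)$ for some $\beta<\alpha$.*

(iii) *Given $\beta\le\nu$ and $\eta$, there is $\eta'\in(0,\eta]$ such that every $\psi$ of type $(\beta+1,\eta)$ has type $(\beta,\eta')$.*

(iv) *Every $\psi$ has type $(0,\eta)$ for some $\eta$.*

**Proof** Part (i) follows from $A_{\eta/2}(\psi-\langle\cdot,h\rangle)\subset A_\eta(\psi)$. Part (ii) follows from compactness, since $K_\alpha+\eta\mathbb B^*=\bigcap_{\beta<\alpha}(K_\beta+\eta\mathbb B^*)$.

For (iii), choose $\eta'>0$ so that
$$s:=\eta'+2\sqrt{\eta'/c_\beta}\le\min\{\eta,\theta/2\}.$$
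We may assume that the second alternative of (3.2) holds for $(\beta+1,\eta)$ and fails for $(\beta,\eta')$. Write $e=\operatorname{dist}(\cdot,K_\beta)$. For $k,k'\in A_{\eta'}(\psi)$, convexity gives
$$\eta'\ge\frac{\Phi(k)+\Phi(k')}2-\Phi\Big(\frac{k+k'}2\Big)\ge\frac{c_\beta}4\big(e(k)-e(k')\big)^2.$$
Since $e\le\eta'$ somewhere on $A_{\eta'}(\psi)$, we have $e\le s$ throughout that set.

Choose $l,l'\in K_\beta$ within $s$ of $k,k'$. Their midpoint is within $\eta$ of $A_\eta(\psi)$, so it does not belong to $K_{\beta+1}$. It therefore lies in a slice of $K_\beta$ of diameter less than $\theta$, and this slice contains $l$ or $l'$. Hence $\|l-l'\|<2\theta$ and $\|k-k'\|\le3\theta$.

For (iv), start with type $(\nu+1,1)$ and apply (ii) and (iii) repeatedly. The ordinals decrease strictly, so they reach $0$. ■

It is essential below that $\eta$ is unchanged in (ii), and that $\eta'$ is independent of $\psi$ in (iii).

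**Lemma 3.2** *Let $F\colon Z\to\mathbb R$ and $b>0$. Let $g_n^+,g_n^-$ be symmetric $L$-Lipschitz functions such that, at every point of $Z$,*
$$g_n^+\ge F-b,\qquad g_n^-\le F+b,\qquad\limsup_n(g_n^+-g_n^-)\le2b.$$
*Then there is a symmetric $L$-Lipschitz function $g$ with $|g-F|\le5b$ and the following property. Near each point $z$, $g$ is a $C^\infty$ function of finitely many of the $g_n^\pm$, whose partial derivatives are nonnegative and sum to $1$. At $z$, the partial derivative with respect to $g_n^+$ vanishes if $g_n^+(z)>F(z)+9b$, and the one with respect to $g_n^-$ vanishes if $g_n^-(z)<F(z)-9b$.*

**Proof** Let $s_n,s_n'$ be independent random variables with a common $C^\infty$ density supported in $[-b,b]$. Put
$$u_n=g_n^+-3b+s_n,\qquad l_n=g_n^-+3b+s_n',\qquad\Lambda=\sup_n\min\{l_n,u_1,\dots,u_n\}.$$
Then $u_n\ge F-5b$ and $l_n\le F+5b$.

Given $z$, choose $N$ with $g_N^+(z)-g_N^-(z)<4b$. Then $l_N>u_N$ on a neighbourhood of $z$ that does not depend on the random variables. There the $N$th term of the supremum equals $\min\{u_1,\dots,u_N\}$ and dominates all later terms. So $|\Lambda-F|\le5b$, and near $z$ only the first $N$ terms matter.

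Let $g$ be the expectation of $\Lambda$. The formula for $\Lambda$ is nondecreasing in each variable and commutes with adding a common constant. Hence $g$ is symmetric and $L$-Lipschitz. Near $z$ it is obtained by mollifying a finite max-min expression. This gives smoothness, and shows that the partial derivatives are nonnegative and sum to $1$.

Finally, a max-min expression is locally independent of any variable whose value differs from its own. If $g_n^+(z)>F(z)+9b$, then $u_n(z)>F(z)+5b\ge\Lambda(z)$ for all values of the random variables, so the corresponding derivative vanishes. The case of $g_n^-$ is similar. ■

## 4 Proof of the Smoothing Theorem

Throughout this section $X$ has countable index, and $Z$, $G$, $\chi$ are fixed. The first step halves the oscillation of the subdifferential.

**Proposition 4.1** *Let $f$ be symmetric and $L$-Lipschitz, and let $r,\theta,\delta>0$. There is a symmetric $(L+\theta)$-Lipschitz function $g$ with $|g-f|\le\delta$ such that, for every $z$,*
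$$\partial g(z)\subset S(f,z,r)+\theta\mathbb B^*,\qquad\omega(g,z)\le\tfrac12\operatorname{diam}S(f,z,r)+\theta.$$

We approximate $f$ and $-f$ by infimal convolutions $V$ and $W$. Each can be approached from above by simpler functions, but Lemma 3.2 needs approximation from both sides. The function $(V-W)/2$ has this: simplifying $V$ approaches it from above, and simplifying $W$ approaches it from below. We continue until one of the two can be smoothed directly.

**Proof** We may assume $L=1$ and $\theta\le1$, and it suffices to obtain the conclusion with $14\theta$ in place of $\theta$. Choose $\tau>0$ with
$$\tau\le\theta,\qquad\tau\le\delta/2,\qquad3\tau/\theta<r/8,$$
and use the notation of Section 3. Write $S_z=S(f,z,r)$ and $C_z=S(f,z,r/2)$.

For a nonempty weak\* compact convex set $C\subset\mathbb B^*$ and $h\in X$, put
$$\rho(C,h):=\max_{k\in C}\{\langle k,h\rangle-\Phi(k)\}.$$
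Then $\sigma_C(h)-\tau\le\rho(C,h)\le\sigma_C(h)$. By the type of the pair $(C,h)$ we mean the type of $I_C-\langle\cdot,h\rangle$.

A *penalty* is a function $q$ of such pairs with two properties. First, for some $a<\tau$ it takes values in $[0,a]$ and is $a$-Lipschitz in $h$. Second, $q(T^*C,h)=q(C,Th)$ for every surjective linear isometry $T$. The function $\rho$ and the notion of type have the same invariance.

For $w\in Z$ and $\|h\|<r/2$, define
$$E_q(z;w,h):=f(w)+\rho(C_w,h)+(1+\theta)\,d(z,w+h)+\theta\|h\|+q(C_w,h),$$
$$V_q(z):=\inf_{w,h}E_q(z;w,h).$$
Call $(w,h)$ an *$\eta$-minimizer* at $z$ if $E_q(z;w,h)<V_q(z)+\eta$. Say that $V_q$ has *type $(\alpha,\eta)$ at $z$* if $(C_w,h)$ has that type for every $\eta$-minimizer $(w,h)$ at $z$. This property also persists when $\eta$ decreases.

**Claim 1** The function $V_q$ is symmetric and $(1+\theta)$-Lipschitz, and $|V_q-f|\le\tau$. If $d(z',z)<r/4$ and $\|v\|\le r/8$, then
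$$V_q(z'+v)-V_q(z')\le\sigma_{S_z}(v)+2\theta\|v\|.\tag{4.1}$$

By (S1), $f(z)\le f(w)+\sigma_{C_w}(h)+d(z,w+h)$. Hence
$$E_q(z;w,h)\ge f(z)-\tau+\theta\big(d(z,w+h)+\|h\|\big),$$
while $E_q(z;z,0)\le f(z)+\tau$. So $|V_q-f|\le\tau$. The Lipschitz bound holds for each $E_q(\cdot;w,h)$, and symmetry follows from $T_\gamma^*C_{\gamma w}=C_w$.

These estimates also show that every $\tau$-minimizer $(w,h)$ at $z'$ obeys $d(z',w+h)+\|h\|<r/8$. In particular $C_w\subset S_z$ and $\|h+v\|<r/2$. Using $(w,h+v)$ as a competitor at $z'+v$, we get
$$V_q(z'+v)\le E_q(z';w,h)+\rho(C_w,h+v)-\rho(C_w,h)+2\theta\|v\|.\tag{4.2}$$
The increment of $\rho$ is at most $\sigma_{C_w}(v)$, and (4.1) follows.

**Claim 2** Given $q$, $\eta\in(0,1]$ and $\delta'>0$, there is a symmetric $(1+\theta)$-Lipschitz function $\widetilde V$ with $|\widetilde V-V_q|\le\delta'$ such that
$$\partial\widetilde V(z)\subset S_z+20\theta\mathbb B^*,\qquad\omega(\widetilde V,z)\le24\theta$$
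at every point $z$ where $V_q$ has type $(0,\eta)$.

Write $V=V_q$ and $t=\min\{\eta/2,r/8\}$. Choose $\mu\in(0,\delta')$ with $3\mu/\theta\le\theta t/4$. For $k\in\mathbb B^*$ and $j\in\{5,6\}$ put
$$H_j(z,k):=\sup_{\|v\|\le t}\{V(z+v)-\langle k,v\rangle-j\theta\|v\|\},\qquad J:=(1-\theta)H_6+\theta H_5.$$
These functions are convex and weak\* lsc in $k$ and $(1+\theta)$-Lipschitz in $z$, and $V\le H_6\le H_5$. Define
$$U(z):=\min_{k\in\mathbb B^*}\{J(z,k)+\mu\Phi(k)\},\qquad\widetilde V:=\min\{U,V+\delta'\}.$$
Then $\widetilde V$ is symmetric and $(1+\theta)$-Lipschitz, and $V\le\widetilde V\le V+\delta'$.

Suppose $V$ has type $(0,\eta)$ at $z$. Take a minimizing sequence $(w_i,h_i)$ at $z$. For large $i$ the set $A^i=A_\eta(I_{C_{w_i}}-\langle\cdot,h_i\rangle)$ has diameter at most $3\theta$; pick $k_i\in A^i$. When $\|v\|\le t$, every maximizer in the definition of $\rho(C_{w_i},h_i+v)$ belongs to $A^i$. So (4.2) gives
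$$V(z+v)\le E_q(z;w_i,h_i)+\langle k_i,v\rangle+5\theta\|v\|.$$
A weak\* cluster point $k$ of $(k_i)$ therefore satisfies $H_5(z,k)=V(z)$. Thus $U(z)\le V(z)+\mu$, and $\widetilde V=U$ near $z$.

Apply Lemma 3.1(iv) to $J(z,\cdot)/\mu$. It gives $\mu'\in(0,\mu]$ such that
$$A:=\{k\in\mathbb B^*:J(z,k)+\mu\Phi(k)\le U(z)+\mu'\}$$
has diameter at most $3\theta$. On $N=B(z,\mu'/4)$, the minimum defining $U$ is attained in $A$. For $k\in A$ we have $H_5(z,k)\le V(z)+2\mu/\theta$, whence
$$H_5(z',k)\le V(z')+3\mu/\theta\le V(z')+\theta t/4\qquad(z'\in N).\tag{4.3}$$

By (4.3), the terms with $\|v\|>t/2$ in the definition of $H_6(z',k)$ are at most $V(z')-\theta t/4$, and may be omitted. For $\|h\|\le t/2$, we can replace each remaining $v$ by $v-h$ at the point $z'+h$. This gives
$$H_6(z'+h,k)\ge H_6(z',k)+\langle k,h\rangle-6\theta\|h\|.$$
If also $z'+h\in N$, we may interchange the two points. Since $H_5$ is 2-Lipschitz in $z$, we obtain
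$$J(z'+h,k)-J(z',k)\le\langle k,h\rangle+9\theta\|h\|.$$
Fix $k_0\in A$. Minimizing over $k\in A$ shows that $\partial U\subset k_0+12\theta\mathbb B^*$ on $N$. In particular, $\omega(U,z)\le24\theta$.

It remains to locate $k_0$. For $\|v\|=t$, inequalities (4.3) and (4.1) give
$$\langle k_0,-v\rangle\le V(z)-V(z+v)+6\theta t\le\sigma_{S_z}(-v)+8\theta t.$$
So $k_0\in S_z+8\theta\mathbb B^*$, and Claim 2 is proved.

Let $W_q$ be built from $-f$ as $V_q$ was built from $f$. Claims 1 and 2 apply to it, with $-S_z$ and $-\chi$ in place of $S_z$ and $\chi$. Put
$$F_{q,q'}:=\tfrac12(V_q-W_{q'}).$$
Call a function $g$ *good at $z$* if
$$\partial g(z)\subset S_z+11\theta\mathbb B^*,\qquad\omega(g,z)\le\tfrac12\operatorname{diam}S_z+14\theta.$$

**Claim 3** Let $\alpha,\alpha'\le\nu+1$. For all penalties $q,q'$, all $\eta\in(0,1]$ and all $\delta'>0$, there is a symmetric $(1+\theta)$-Lipschitz function $g$ with $|g-F_{q,q'}|\le\delta'$ on $Z$, which is good at every point where $V_q$ has type $(\alpha,\eta)$ and $W_{q'}$ has type $(\alpha',\eta)$.

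We use induction on $(\alpha,\alpha')$ in the product order, which is well founded.

If $\alpha=0$, take $g=(\widetilde V-W_{q'})/2$ with $\widetilde V$ from Claim 2. By (4.1), $-\partial W_{q'}\subset S_z+2\theta\mathbb B^*$ near $z$, so (S2) shows that $g$ is good where required. The case $\alpha'=0$ is analogous.

If $\alpha=\beta+1$, Lemma 3.1(iii) shows that type $(\alpha,\eta)$ at $z$ implies type $(\beta,\eta')$ at $z$, with $\eta'$ independent of $z$. The induction hypothesis then applies directly. The same holds if $\alpha'$ is a successor.

Now suppose both are limit ordinals. They are countable, so choose sequences $\beta_n\uparrow\alpha$ and $\beta_n'\uparrow\alpha'$ of smaller ordinals. Let
$$D_n(C):=\{h:(C,h)\text{ has type }(\beta_n,\eta/2)\text{ or does not have type }(\alpha,\eta/2)\}.$$
By Lemma 3.1(ii), each $h$ belongs to $D_n(C)$ for all large $n$. Put
$$q_n(C,h):=q(C,h)+a\min\{1,\operatorname{dist}(h,D_n(C))\},$$
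and define $q_n'$ likewise from $q',\alpha',\beta_n'$. Here $a\in(0,1)$ is independent of $n$, and so small that $q_n$ and $q_n'$ are penalties.

Then $V_{q_n}\ge V_q$ and $V_{q_n}\to V_q$ pointwise, and similarly for $W_{q_n'}$. Writing $F=F_{q,q'}$, we have
$$F_{q,q_n'}\le F\le F_{q_n,q'},$$
and both outer terms converge pointwise to $F$.

Choose $b>0$ with $5b\le\delta'$ and $21b<a\eta/8$. Apply the induction hypothesis with $b$ in place of both $\eta$ and $\delta'$. For the ordinals $(\beta_n,\alpha')$ and the penalties $q_n,q'$, it gives a function $g_n^+$. For $(\alpha,\beta_n')$ and $q,q_n'$, it gives $g_n^-$. These functions satisfy the hypotheses of Lemma 3.2. Let $g$ be the function that lemma provides.

Fix $z$ where $V_q$ and $W_{q'}$ have the stated types. Suppose $g_n^+$ enters $g$ with nonzero partial derivative at $z$. Then $F_{q_n,q'}(z)\le F(z)+10b$, that is,
$$V_{q_n}(z)\le V_q(z)+20b.$$
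Every $b$-minimizer $(w,h)$ for $V_{q_n}$ at $z$ therefore obeys
$$E_q(z;w,h)+a\min\{1,\operatorname{dist}(h,D_n(C_w))\}<V_q(z)+21b.$$
This has two consequences. First, $(w,h)$ is an $\eta$-minimizer for $V_q$, so $(C_w,h)$ has type $(\alpha,\eta)$. Second, some $h'\in D_n(C_w)$ satisfies $\|h-h'\|<\eta/8$.

By Lemma 3.1(i), $(C_w,h')$ has type $(\alpha,\eta/2)$. By the definition of $D_n$, it has type $(\beta_n,\eta/2)$. By Lemma 3.1(i) again, $(C_w,h)$ has type $(\beta_n,\eta/4)$. Thus $V_{q_n}$ has type $(\beta_n,b)$ at $z$, and $g_n^+$ is good at $z$.

The same argument applies to every $g_n^-$ that enters with nonzero partial derivative. The partial derivatives are nonnegative and sum to $1$, so (S3) shows that $g$ is good at $z$. This proves Claim 3.

Finally, apply Claim 3 with $\alpha=\alpha'=\nu+1$, $q=q'=0$, $\eta=1$ and $\delta'=\delta/2$. The type conditions hold everywhere, and $|F_{0,0}-f|\le\tau\le\delta/2$. ■

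To iterate, we must let the radius depend on the point. We use the familiar device of gluing very accurate approximations (see, e.g., [1]), with cutoffs that are invariant but only Lipschitz.

**Lemma 4.2** *Let $f$ be symmetric and $L$-Lipschitz, with $\omega(f,z)<a$ for all $z$. Given $r,\theta,\delta>0$, there is a symmetric $(L+2\theta)$-Lipschitz function $g$ with $|g-f|\le\delta$ such that, for every $z$,*
$$\partial g(z)\subset S(f,z,r)+2\theta\mathbb B^*,\qquad\partial(g-f)(z)\subset(a+2\theta)\mathbb B^*,\qquad\omega(g,z)\le\frac a2+3\theta.$$

**Proof** The function
$$R(z):=\sup\{s\in(0,r]:\operatorname{diam}S(f,z,s)\le a\}$$
is positive, invariant and 1-Lipschitz. For $n\ge0$ put $r_n=2^{-n}r$. Let $\xi_n$ be the piecewise affine function on $(0,r]$ with nodes $(r_m)$ that equals $1$ at $r_n$ and $0$ at the other nodes. The functions $\varphi_n=\xi_n\circ R$ form a locally finite invariant partition of unity, and $\varphi_n(z)>0$ implies $R(z)>r_{n+1}$.

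Choose $\delta_n\in(0,\delta]$ with $\sum\delta_n\operatorname{Lip}(\varphi_n)\le\theta$. Take $g_n$ from Proposition 4.1 for $(r_{n+1},\theta,\delta_n)$, and put $g=\sum\varphi_ng_n$. Then $g$ is symmetric and $|g-f|\le\delta$.

For fixed $z$, write
$$g=\sum_n\varphi_n(z)g_n+e,\qquad e:=\sum_n(\varphi_n-\varphi_n(z))(g_n-f).$$
Since $|e(z')|\le\theta\,d(z,z')$ for all $z'$, the function $g$ is $(L+2\theta)$-Lipschitz. The Lipschitz constant of $e$ on $B(z,s)$ is at most $\theta+O(s)$ as $s\downarrow0$. Hence $\partial e(z)\subset\theta\mathbb B^*$ and $\omega(e,z)\le2\theta$.

Let $S$ be the largest of the sets $S(f,z,r_{n+1})$ with $\varphi_n(z)>0$. It contains $\partial f(z)$ and has diameter at most $a$. By (S2), $\partial g(z)\subset S+2\theta\mathbb B^*$ and $\omega(g,z)\le a/2+3\theta$. All three assertions follow. ■

**Proof of Theorem 2.3** Put $a_j=(2L+1)(2/3)^j$. Choose $\theta_j>0$ with $a_j/2+3\theta_j<a_{j+1}$ and $\sum_j2\theta_j\le\varepsilon$. Start with $f_0=f$, and obtain $f_{j+1}$ from $f_j$ by Lemma 4.2, with $a=a_j$ and $r=\theta=\delta=\theta_j$. By induction,
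$$\omega(f_j,z)<a_j,\qquad\partial f_j(z)\subset S(f,z,\varepsilon)+\varepsilon\mathbb B^*.$$
For the inclusion, note that both the radii and the errors add up to at most $\varepsilon$.

The $f_j$ converge uniformly to a symmetric $(L+\varepsilon)$-Lipschitz function $g$ with $|g-f|\le\varepsilon$. Put $b_j=\sum_{i\ge j}(a_i+2\theta_i)$, so that $b_j\to0$. By (S1),
$$|(g-f_j)(z+h)-(g-f_j)(z)|\le b_j\|h\|.$$
Thus $\omega(g,z)\le a_j+2b_j$ and $\partial g(z)\subset\partial f_j(z)+b_j\mathbb B^*$. Let $j\to\infty$. By (S4), $g$ is $C^1$ along $X$, and (2.1) holds. ■

## 5 An Operator of Lasry-Lions Type

Applying Theorem 2.3 on a space of functions smooths all of them at once. Let $\mathcal L$ denote the set of 1-Lipschitz functions on $X$.

**Theorem 5.1** *Let $X$ have countable index, and let $\varepsilon>0$. There is a (nonlinear) map $\mathcal R\colon\mathcal L\to C^1(X)$ such that, for all $u,u'\in\mathcal L$:*

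(i) $\|\mathcal Ru-u\|_\infty\le\varepsilon$ *and* $\|\nabla\mathcal Ru\|_\infty\le1+\varepsilon$;

(ii) $\mathcal R(u\circ\gamma+c)=(\mathcal Ru)\circ\gamma+c$ *for every surjective isometry $\gamma$ of $X$ and every $c\in\mathbb R$*;

(iii) $\|\mathcal Ru-\mathcal Ru'\|_\infty\le(1+\varepsilon)\|u-u'\|_\infty$;

(iv) *if $u_n\in\mathcal L$, $u_n\to u$ uniformly and $x_n\to x$, then $\nabla\mathcal Ru_n(x_n)\to\nabla\mathcal Ru(x)$ in norm.*

**Proof** Give $Z=\mathcal L$ the uniform distance, and let $h\in X$ act by $u\mapsto u_h:=u(h+\cdot)$. This is an $X$-space. The maps $u\mapsto u\circ T^{-1}+c$, with $T$ a surjective linear isometry and $c\in\mathbb R$, form a group of symmetries. The function $f(u)=u(0)$ is 1-Lipschitz, and it is symmetric for the homomorphism that assigns $c$ to this map.

Take $g$ from Theorem 2.3 and put $\mathcal Ru(x)=g(u_x)$. Then $\nabla\mathcal Ru(x)=\nabla g(u_x)$, and (i), (iii) and (iv) follow. If $\gamma$ has linear part $T$, then $(u\circ\gamma+c)_x=u_{\gamma x}\circ T+c$, which gives (ii). ■

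**Corollary 5.2** *Let $X$ have countable index.*

(i) *If $G$ is a group of surjective isometries of $X$, every invariant uniformly continuous function on $X$ is a uniform limit of invariant Lipschitz $C^1$ functions.*

(ii) *If $X$ is a closed subspace of an arbitrary Banach space $Z$, every $L$-Lipschitz function on $Z$ lies within $\varepsilon$ of an $(L+\varepsilon)$-Lipschitz function that is $C^1$ along $X$, for each $\varepsilon>0$.*

**Proof** In (i), for large $n$ the functions $x\mapsto\inf_y\{u(y)+n\|x-y\|\}$ are finite, invariant and Lipschitz, and they converge uniformly to $u$. Apply Theorem 2.3 to them. In (ii), $Z$ is an $X$-space, so the same theorem applies with the trivial group. ■

The gradient inclusion in (2.1) lets us smooth subsolutions of Hamilton-Jacobi equations without disturbing their periods.

**Corollary 5.3** *Let $X$ have countable index. Let $H\colon X\times X^*\to\mathbb R$ be uniformly continuous on each set $X\times n\mathbb B^*$, and convex and weak\* lsc in its second variable. Suppose $u$ is symmetric and Lipschitz on $X$, and $H(x,k)\le c$ whenever $k\in\partial u(x)$. Then for each $\varepsilon>0$ there is a symmetric $C^1$ function $g$ with $|g-u|\le\varepsilon$ and $H(x,\nabla g(x))\le c+\varepsilon$ for all $x$.*

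**Proof** For small $r$, independent of $x$, the weak\* closed convex set $\{k:H(x,k)\le c+\varepsilon/2\}$ contains $\partial u(y)$ for all $y\in B(x,r)$. Hence it contains $S(u,x,r)$. Now use (2.1) and uniform continuity. ■

## 6 Characterizations and Counterexamples

For separable spaces our hypothesis is exact. It is the same condition that Loewen and Wang characterize by Stegall's principle on the dual.

**Theorem 6.1** *For a separable Banach space $X$, the following are equivalent:*

(i) *$X^*$ is separable.*

(ii) *The conclusion of Theorem 2.2 holds for every group of surjective isometries of $X$.*

(iii) *For every $\varepsilon>0$ there is an operator as in Theorem 5.1.*

**Proof** Theorems 2.2 and 5.1 show that (i) implies (ii) and (iii). For the converses it suffices to show that $X$ is Asplund [15].

Assume (ii). Let $\phi$ be continuous and convex near $x_0$, and take any $\lambda>0$ so small that $\phi$ is defined and bounded on the closed ball of radius $2\lambda$ about $x_0$. Apply (ii), with the trivial group, to the function equal to $-\phi$ on this ball and $+\infty$ outside it. We obtain $v\in B(x_0,\lambda)$ at which a $C^1$ function touches $\phi$ from above. By convexity, $\phi$ is Fréchet differentiable at $v$. Such points are therefore dense, and $X$ is Asplund.

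Assume (iii). Composing $\mathcal R(\|\cdot\|)$ with a suitable smooth function of one variable gives a $C^1$ bump, so $X$ is Asplund [6]. ■

The principle without symmetry has a second-order form in Hilbert space and a Gâteaux form in every separable space [2]. Neither survives the requirement of invariance. Our first example uses the classical subgroup of integer-valued functions in $L_2$.

**Example 6.2** *Let $X=L_2[0,1]$, and let $G$ be the group of translations by integer-valued functions. There is a bounded invariant Lipschitz function $f$ such that $f+g$ has no minimizer for any invariant twice Fréchet differentiable $g$.*

**Proof** Let $g$ be invariant and twice Fréchet differentiable, and fix $x$. Since $\|1_E\|^2=|E|$, Taylor's formula gives, for $j=1,2$,
$$0=g(x+j1_E)-g(x)=j\int_E\nabla g(x)+\frac{j^2}2\,g''(x)(1_E,1_E)+o(|E|).$$
Eliminating the quadratic term shows that $\int_E\nabla g(x)=o(|E|)$, uniformly as $|E|\to0$. Divide an arbitrary measurable set into $n$ parts of equal measure and let $n\to\infty$. The integral of $\nabla g(x)$ over that set must vanish. So $g$ is constant.

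Let $(e_n)$ be the Rademacher functions. Then $d_G(e_n/4,e_m/4)=1/\sqrt8$ for $n\ne m$. The function
$$f(x):=\inf_n\{1/n+d_G(x,e_n/4)\}$$
is bounded, invariant and 1-Lipschitz. Its infimum is $0$, and this is not attained. ■

**Example 6.3** *Let $X=L_1[0,1]$, let $G$ be the group of surjective linear isometries, and let $f(x)=e^{-\|x\|}$. Then $f+g$ has no minimizer for any invariant, continuous, Gâteaux differentiable $g$.*

**Proof** Suppose $\|x\|=1$ and $x\ne0$ almost everywhere, and put $m(t)=\int_0^t|x|$. Then $u\mapsto x\cdot(u\circ m)$ belongs to $G$ and sends the constant function $1$ to $x$. Such points $x$ are dense in the unit sphere, so $g(x)=\phi(\|x\|)$ for a continuous function $\phi$. Restricting $g$ to a ray shows that $\phi$ is differentiable on $(0,\infty)$.

Take disjointly supported $x$ and $h$ with $\|x\|=t>0$ and $\|h\|=1$. Then $g(x+sh)=\phi(t+|s|)$ is differentiable at $s=0$, which forces $\phi'(t)=0$. So $g$ is constant, and $f+g$ does not attain its infimum. ■

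## References

[1] D. Azagra, J. Ferrera, F. López-Mesas and Y. Rangel, *Smooth approximation of Lipschitz functions on Riemannian manifolds.* J. Math. Anal. Appl. **326**(2007), 1370–1378.

[2] J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions.* Trans. Amer. Math. Soc. **303**(1987), 517–527.

[3] M. Cepedello Boiso, *On regularization in superreflexive Banach spaces by infimal convolution formulas.* Studia Math. **129**(1998), 265–284.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis.* Wiley, New York, 1983.

[5] M.-O. Czarnecki and L. Rifford, *Approximation and regularization of Lipschitz functions: convergence of the gradients.* Trans. Amer. Math. Soc. **358**(2006), 4467–4520.

[6] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces.* Pitman Monographs Surveys Pure Appl. Math. **64**, Longman, 1993.

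[7] J. Falcó and D. Isert, *Group invariant variational principles.* Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat. **118**(2024).

[8] R. Fry, *Approximation by functions with bounded derivative on Banach spaces.* Bull. Austral. Math. Soc. **69**(2004), 125–131.

[9] P. Hájek and M. Johanis, *Smooth approximations.* J. Funct. Anal. **259**(2010), 561–582.

[10] M. Katětov, *On real-valued functions in topological spaces.* Fund. Math. **38**(1951), 85–91.

[11] G. Lancien, *Dentability indices and locally uniformly convex renormings.* Rocky Mountain J. Math. **23**(1993), 635–647.

[12] G. Lancien, *On the Szlenk index and the weak\*-dentability index.* Quart. J. Math. Oxford **47**(1996), 59–71.

[13] J.-M. Lasry and P.-L. Lions, *A remark on regularization in Hilbert spaces.* Israel J. Math. **55**(1986), 257–266.

[14] P. D. Loewen and X. Wang, *A generalized variational principle.* Canad. J. Math. **53**(2001), 1174–1193.

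[15] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability.* 2nd edition, Lecture Notes in Math. **1364**, Springer-Verlag, Berlin, 1993.

[16] H. Tong, *Some characterizations of normal and perfectly normal spaces.* Duke Math. J. **19**(1952), 289–292.
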